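# Instability and oscillation of a regularized Ishikawa algorithm for variational inequality and fixed point problems: bounds of sharp order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Chen extended a regularized algorithm for variational inequality and fixed point problems from nonexpansive mappings to $L$-Lipschitz pseudo-contractive mappings. We show that two uniform properties of the nonexpansive case are lost for every $L>1$. We take constant step sizes and regularization weights $(n+1)^{-s}$, $0<s\le1$, and we normalize the starting points and the limit to have norm at most one. Let $\gamma$ be the inner Ishikawa parameter. For each large $N$ we construct a problem in $\mathbb R^9$ on which two exponentially close starting points are $10^{-4}\gamma L$ apart after $N$ steps. One of the orbits makes on the order of $N^{1-s/2}$ oscillations of that size. Both the amplitude and the count have optimal order. Neither effect occurs if the mapping is nonexpansive or the variational inequality is absent.

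**Keywords:** variational inequality problem, pseudo-contractive mapping, Ishikawa iteration, fluctuation, lower bound.

**MSC:** 47J25, 47H09, 47H10, 65J15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$ be $\sigma$-inverse strongly monotone. Write $VI(C,A)$ for the set of points $x^*\in C$ such that
$$\langle Ax^*,x-x^*\rangle\ge0,\qquad \forall x\in C .$$
To find a solution which is also fixed by a nonexpansive mapping $T:C\to C$, Yao, Liou and Yang [15] proposed the scheme
$$
\begin{cases}
y_n=P_C(x_n-\lambda Ax_n),\\
z_n=P_C((1-\alpha_n)(y_n-\lambda Ay_n)),\\
x_{n+1}=\beta x_n+(1-\beta)Tz_n .
\end{cases}\tag{1.1}
$$
Zhang and Chen [16] allowed $T$ to be an $L$-Lipschitz pseudo-contractive mapping by using a step of Ishikawa [6]:
$$
\begin{cases}
y_n=P_C(x_n-\lambda Ax_n),\\
z_n=P_C((1-\alpha_n)(y_n-\lambda Ay_n)),\\
x_{n+1}=(1-\beta)z_n+\beta T((1-\gamma)z_n+\gamma Tz_n).
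\end{cases}\tag{1.2}
$$
Both schemes are written here with constant step sizes. Throughout the paper, $L\ge1$, $\alpha_n\in(0,1)$, and
$$
0<\lambda<2\sigma,\qquad 0<\beta<\gamma<\frac1{1+\sqrt{1+L^2}},\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty .\tag{1.3}
$$
If $F=Fix(T)\cap VI(C,A)\neq\emptyset$, then (1.2) converges strongly to $P_F(0)$ by [16, Theorem 1].

In the nonexpansive case one has more than convergence. Each step is a contraction, so the starting point is forgotten at a rate independent of the problem. For related anchored iterations with suitable weights, consecutive iterates differ by $O(1/n)$; see [3, 10, 12]. One can also count oscillations, as Jones, Ostrovskii and Rosenblatt [7] and Avigad and Rute [1] did for ergodic averages. For pseudo-contractive mappings, rates of metastability are known for the Ishikawa and Bruck iterations [8, 9]. It is natural to ask whether the theorem of [16] can be strengthened to give uniform forgetting or a uniform bound on oscillations.

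The closest negative results known to us are the following. Gorbunov, Loizou and Gidel [4] showed that a single extra-gradient step can increase distances. This does not settle our question, because the regularization in (1.2) contracts at every step and all orbits have the same limit. Vansover-Hager et al. [14] found exponential sensitivity to the starting point for mirror descent, and showed that a fixed anchor restores stability there. The scheme (1.2) already has a fixed anchor, the origin.

In this paper we show that neither strengthening is possible, and we determine the order of the failure. Suppose that the starting points and $P_F(0)$ have norm at most one, and let $L>1$.

- For all weights satisfying (1.3), the worst-case distance between two orbits at time $N$ has upper limit between $10^{-4}\gamma L$ and $26\gamma L$.
- For $\alpha_n=(n+1)^{-s}$, $0<s\le1$, the worst-case number of oscillations of size $\varepsilon$ up to time $N$ has exact order $N^{1-s/2}$ if $\varepsilon\le10^{-4}\gamma L$. It is bounded if $\varepsilon>26\gamma L$.
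- For these power weights, both effects disappear if $L=1$ or if $A=0$.

Thus the instability comes from combining the two problems, and its amplitude does not tend to zero as $L\downarrow1$.

## 2. Preliminaries

Recall that $A$ is $\sigma$-inverse strongly monotone ($\sigma$-ism) if $\langle Ax-Ay,x-y\rangle\ge\sigma\|Ax-Ay\|^2$, and that $T$ is pseudo-contractive if $I-T$ is monotone. The parameters in (1.3) are fixed. The letter $K$ denotes constants depending only on them. By *power weights* we mean $\alpha_n=(n+1)^{-s}$ with $0<s\le1$.

**Definition 1.** A problem $(H,C,A,T)$ is *normalized* if $A$ is $\sigma$-ism, $T:C\to C$ is $L$-Lipschitz and pseudo-contractive, $F\ne\emptyset$, and $p=P_F(0)$ satisfies $\|p\|\le1$. An *orbit* is a sequence generated by (1.2) from some $x_1\in C$ with $\|x_1\|\le1$.

**Definition 2** (cf. [1]). A sequence has $m$ *$\varepsilon$-fluctuations* if there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_m<j_m$ with $\|x_{i_l}-x_{j_l}\|\ge\varepsilon$ for every $l$.

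Put $U=I-\lambda A$, which is nonexpansive, and
$$R_nx=P_C((1-\alpha_n)UP_CUx),\qquad Sz=(1-\beta)z+\beta T((1-\gamma)z+\gamma Tz).$$
Then (1.2) reads $z_n=R_nx_n$, $x_{n+1}=Sz_n$. By (1.3), $\gamma L<1$, $\gamma^2<1/5$, and
$$\chi:=1-2\gamma-\gamma^2L^2>0 .$$
The following estimates are standard; compare [16].

**Lemma 1.** *Let the problem be normalized, let $x,x',z\in C$, and let $x^+=P_C(x-\lambda'Ax)$ with $0<\lambda'\le\lambda$. Then*
$$\|R_nx-R_nx'\|\le(1-\alpha_n)\|x-x'\|,\qquad \|R_nx-p\|^2\le(1-\alpha_n)\|x-p\|^2+\alpha_n,\tag{2.1}$$
$$\|x^+-p\|^2\le\|x-p\|^2-\Big(1-\frac{\lambda}{2\sigma}\Big)\|x-x^+\|^2,\tag{2.2}$$
$$\|Sz-p\|^2\le\|z-p\|^2-\beta\gamma\chi\|z-Tz\|^2-\frac{\gamma-\beta}{\beta}\|z-Sz\|^2 .\tag{2.3}$$

*Proof.* For (2.1), use nonexpansivity, the identity $p=P_C(\alpha_np+(1-\alpha_n)Up)$, and convexity of $\|\cdot\|^2$.

For (2.2), the projection inequality gives
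$$\|x^+-p\|^2\le\|x-p\|^2-\|x-x^+\|^2-2\lambda'\langle Ax,x^+-p\rangle .$$
Moreover,
$$\langle Ax,x^+-p\rangle\ge\sigma\|Ax-Ap\|^2-\|Ax-Ap\|\|x-x^+\|\ge-\frac{\|x-x^+\|^2}{4\sigma}.$$

For (2.3), put
$$f=z-Tz,\qquad w=z-\gamma f,\qquad d=z-Tw .\tag{2.4}$$
Then $Sz=z-\beta d$, $w-Tw=d-\gamma f$, and $\|d-f\|\le\gamma L\|f\|$. Squaring the last inequality yields
$$-2\beta\gamma\langle d-\gamma f,f\rangle+\beta^2\|d\|^2\le-\beta\gamma\chi\|f\|^2-\beta(\gamma-\beta)\|d\|^2 .\tag{2.5}$$
Monotonicity of $I-T$ at $(z,p)$ and at $(w,p)$ gives $\langle d,z-p\rangle\ge\gamma\langle d-\gamma f,f\rangle$. Expanding $\|z-p-\beta d\|^2$ now proves (2.3). □

In particular, $x_n,y_n,z_n$ stay within distance $2$ of $p$ along every orbit.

The next lemma is an auxiliary fact about nonexpansive mappings. It uses the approximating curve of Browder [2] and Halpern [5], and a dyadic decomposition as in [1]. We do not seek the best dependence on $\varepsilon$.

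**Lemma 2.** *Take power weights and a normalized problem. Let $Q:C\to C$ be nonexpansive with $Qp=p$. Let $z_n=R_nx_n$ and $x_{n+1}=Qz_n$, where $x_1\in C$ and $\|x_1\|\le1$. Then $\|z_{n+1}-z_n\|\le K/n$, and the number of $\varepsilon$-fluctuations of $\{x_n\}$ is bounded in terms of $s$ and $\varepsilon$ only.*

*Proof.* By (2.1), $\|z_n-p\|\le2$, so $\|z_n\|\le3$. The mapping $W=UP_CUQ$ is nonexpansive, $P_CWp=p$, and $z_n=P_C((1-\alpha_n)Wz_{n-1})$ for $n\ge2$.

Suppose $z=P_C(Wx/(1+a))$ and $z'=P_C(Wx'/(1+a'))$ with $a,a'\ge0$. Adding the two projection inequalities gives
$$(2+a+a')\|z-z'\|^2\le2\|x-x'\|\|z-z'\|+(a-a')(\|z'\|^2-\|z\|^2).\tag{2.6}$$
Put $a_n=\alpha_n/(1-\alpha_n)=1/((n+1)^s-1)$. This sequence decreases, and $na_n$ is nondecreasing by concavity.

Let $d_n=\|z_{n+1}-z_n\|$. If $s<1$, then (2.6) gives
$$(1+a_{n+1})d_n\le d_{n-1}+3a_{n+1}/n .$$
When $na_{n+1}\ge2$ and $K\ge12$, the bound $d_{n-1}\le K/n$ therefore implies $d_n\le K/(n+1)$. Since $na_{n+1}\to\infty$ and $d_n\le4$, induction applies.

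If $s=1$, multiply (2.6) by $n(n+1)$ and use $2n(n+1)d_{n-1}d_n\le(n+1)^2d_{n-1}^2+n^2d_n^2$. With $E_n=(n+2)^2d_n^2$ we obtain
$$E_n\le E_{n-1}+\frac{3E_n}{(n+2)^2}+\|z_{n+1}\|^2-\|z_n\|^2 .$$
As $\sum_{n\ge2}3/(n+2)^2\le6/7$, summation gives $\sup_nE_n\le7(E_1+9)$. So $d_n\le K/n$ in both cases.

Let $\bar z_n$ be the fixed point of the contraction $P_C((1-\alpha_n)W\,\cdot)$, and put $m_n=\|\bar z_n\|^2$. By (2.6), $m_n$ is nondecreasing, $m_n\le\|p\|^2\le1$, and
$$\|\bar z_j-\bar z_i\|^2\le m_j-m_i\quad(i<j),\qquad \|\bar z_n-\bar z_{n-1}\|^2\le\frac{m_n-m_{n-1}}n .$$
Since $1-\alpha_n\le n/(n+1)$, the errors $e_n=\|z_n-\bar z_n\|$ satisfy
$$(n+1)e_n\le ne_{n-1}+\sqrt{n(m_n-m_{n-1})},\qquad e_1\le4 .$$
By summation and the Cauchy–Schwarz inequality,
$$e_n^2\le\frac2n\Big(64+\sum_{l=2}^nl(m_l-m_{l-1})\Big).$$
For the blocks $I_j=[2^j,2^{j+1})$ it follows that $\sum_{j\ge0}\max_{n\in I_j}e_n^2\le264$.

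Call a block bad if $e_n>\varepsilon/4$ somewhere in it. There are at most $16\cdot264/\varepsilon^2$ bad blocks. The path $\{z_n\}$ has length at most $K$ in each block, so at most $2+K/\varepsilon$ of its fluctuations have an endpoint in a given bad block. Every other fluctuation is an $\varepsilon/2$-fluctuation of $\{\bar z_n\}$, and there are at most $4/\varepsilon^2$ of those. Finally, $x_{n+1}=Qz_n$ with $Q$ nonexpansive, so $\{x_n\}$ has at most one more fluctuation than $\{z_n\}$. □

The last lemma uses an exact penalty. It lets the variational inequality project onto a set smaller than the domain of $T$.

**Lemma 3.** *Let $D_0\subset D$ be compact convex subsets of a Euclidean space $E$. Let $T:D\to D$ be $L$-Lipschitz and pseudo-contractive, and let $B:E\to E$ be linear and $\sigma$-ism. Suppose $p\in D_0$, $Tp=p$, $Bp=0$ and $\|p\|\le1$. For $x_1\in D_0$ consider the model iteration*
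$$y_n=P_{D_0}(x_n-\lambda Bx_n),\qquad z_n=P_{D_0}((1-\alpha_n)(y_n-\lambda By_n)),\qquad x_{n+1}=Sz_n .\tag{2.7}$$
*There are normalized problems in $E\times\mathbb R$, indexed by $\mu\in(0,1)$, with $C$ compact, $A$ affine and $F=\{(p,0)\}$, which have the following property. For every $x_1\in D_0$ and every $n$, the $E$-component of the $n$-th iterate of (1.2), started at $(x_1,0)$, tends to $x_n$ as $\mu\to0$.*

*Proof.* Put $T_\mu=(1-\mu)T+\mu p$ and $\varphi=(\sqrt\mu/L)\operatorname{dist}(\cdot,D_0)$. Define
$$C=\{(x,\ell):x\in D,\ \varphi(x)\le\ell\le\max\nolimits_D\varphi\},$$
$$T^\sharp(x,\ell)=(T_\mu x,\varphi(T_\mu x)),\qquad A(x,\ell)=(Bx,\Lambda),$$
where $\Lambda>0$ is a constant chosen below. The set $C$ is compact and convex, $T^\sharp(C)\subset C$, and $A$ is $\sigma$-ism.

The Lipschitz constant of $T^\sharp$ is at most $\sqrt{1+\mu}\,(1-\mu)L\le L$. Writing $\Delta$ for differences between two points, we have
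$$\langle\Delta T^\sharp,(\Delta x,\Delta\ell)\rangle\le(1-\mu)\|\Delta x\|^2+\sqrt\mu\,\|\Delta x\||\Delta\ell|\le\|\Delta x\|^2+|\Delta\ell|^2 .$$
So $T^\sharp$ is pseudo-contractive. Since $I-T_\mu$ is strongly monotone, $Fix(T^\sharp)=\{(p,0)\}$. This point lies in $VI(C,A)$, because $\ell\ge0$ on $C$.

Let $e\in E$ and $\ell\le-(L/\sqrt\mu)\operatorname{dist}(e,D_0)$. For every $(x,\ell')\in C$,
$$\langle e-P_{D_0}e,x-P_{D_0}e\rangle+\ell\ell'\le\operatorname{dist}(e,D_0)\operatorname{dist}(x,D_0)+\ell\varphi(x)\le0 .$$
Hence $P_C(e,\ell)=(P_{D_0}e,0)$. As $C$ is bounded and $\inf_n(1-\alpha_n)>0$, this formula applies to both projections in (1.2) once $\Lambda$ is large enough. The $E$-components then obey (2.7) with $T_\mu$ in place of $T$. Each iterate of that recursion depends continuously on $\mu\in[0,1)$. □

## 3. Stability Analysis

We first compare (1.2) with a nonexpansive scheme. Viewing an extra-gradient step as an approximate resolvent step is a familiar idea [11]. Here we need an estimate which is uniform in time.

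For $z\in C$, let $Jz\in C$ be the unique solution of $w=(1-\gamma)z+\gamma Tw$, which exists because $\gamma L<1$. Then
$$Jz=z-\gamma'(I-T)Jz,\qquad \gamma'=\frac{\gamma}{1-\gamma},$$
so $J$ is nonexpansive and $Jp=p$. Put
$$\hat S=(1-\vartheta)I+\vartheta J,\qquad \vartheta=\frac{\beta(1-\gamma^2)}{\gamma}\in(0,1).$$
Given an orbit $\{x_n\}$, define $\hat x_1=x_1$, $\hat z_n=R_n\hat x_n$ and $\hat x_{n+1}=\hat S\hat z_n$.

**Theorem 1.** *Assume (1.3), and let $\{x_n\}$ be an orbit of a normalized problem.*

*(a) For every $n$, $\|x_n-\hat x_n\|\le13\gamma L$.*

*(b) If $A=0$ and the weights are power weights, then $\|x_n-\hat x_n\|$ is bounded by a null sequence which depends only on the parameters in (1.3).*

*Proof.* Let $z,z'\in C$, and let $f,w,d$ be as in (2.4). Put $c=(I-T)Jz'$ and $g=d-(1+\gamma)c$. Then
$$\hat Sz'=z'-\beta(1+\gamma)c,\qquad Sz-\hat Sz'=z-z'-\beta g .$$
Monotonicity of $I-T$ at $(z,Jz')$ and at $(w,Jz')$ gives
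$$\langle f-c,z-z'+\gamma'c\rangle\ge0,\qquad \langle d-\gamma f-c,z-z'-\gamma f+\gamma'c\rangle\ge0 .$$
Adding $\gamma$ times the first inequality to the second, we get
$$\langle g,z-z'\rangle\ge-\gamma'\langle g,c\rangle+\gamma\langle d-\gamma f-c,f\rangle .\tag{3.1}$$

(a) Substituting $c=(d-g)/(1+\gamma)$, the right side of (3.1) becomes
$$\frac{\gamma}{1-\gamma^2}\Big(\|g\|^2-\langle g,d-(1-\gamma)f\rangle\Big)+\frac{\gamma^2}{1+\gamma}\langle d-(1+\gamma)f,f\rangle .$$
Both vectors $d-(1\pm\gamma)f$ have norm at most $e:=2\gamma L\|f\|$. Using $\beta\le\gamma/(1-\gamma^2)$ and $\gamma^2<1/5$, we find
$$
\begin{aligned}
\|Sz-\hat Sz'\|^2-\|z-z'\|^2&\le\frac{\beta\gamma}{1-\gamma^2}\big(2e\|g\|-\|g\|^2\big)+2\beta\gamma^2e\|f\|\\
&\le\tfrac94\beta\gamma e^2=9\beta\gamma(\gamma L)^2\|f\|^2 .
\end{aligned}\tag{3.2}
$$
Put $\Gamma=9(\gamma L)^2/\chi$ and $\Psi_n=\|x_n-\hat x_n\|^2+\Gamma\|x_n-p\|^2$. By (3.2), (2.3) and (2.1),
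$$\Psi_{n+1}\le\|z_n-\hat z_n\|^2+\Gamma\|z_n-p\|^2\le(1-\alpha_n)\Psi_n+\alpha_n\Gamma .$$
Since $\Psi_1\le4\Gamma$, we obtain $\|x_n-\hat x_n\|\le6\gamma L/\sqrt\chi$.

If $\gamma L\le1/3$, then $\chi\ge2/9$ and (a) follows. Otherwise $\|x_n-\hat x_n\|\le4\le12\gamma L$, because both points are within distance $2$ of $p$.

(b) In (3.1), separate the terms containing $c$, and use $\|d\|\le2\|f\|$ and (2.5). This gives
$$\|Sz-\hat Sz'\|^2-\|z-z'\|^2\le-\beta\gamma\chi\|f\|^2+K\|c\|(\|f\|+\|c\|)\le K\|z'-\hat Sz'\|^2 .$$
When $A=0$, we have $\|\hat z_{n+1}-\hat S\hat z_n\|\le3\alpha_{n+1}$. Lemma 2 then gives $\|\hat z_n-\hat S\hat z_n\|\le K\alpha_n$. Consequently
$$\|x_{n+1}-\hat x_{n+1}\|^2\le(1-\alpha_n)\|x_n-\hat x_n\|^2+K\alpha_n^2 .$$
The solution of the corresponding equality, started at $0$, tends to zero by (1.3). This proves (b). □

The main result shows that the amplitude $\gamma L$ really occurs.

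**Theorem 2.** *Assume (1.3) and $L>1$, and put $\varepsilon_0=10^{-4}\gamma L$. All problems below are normalized problems in $\mathbb R^9$, with $C$ compact, $A$ affine and $F$ a single point.*

*(a) For every $\epsilon>0$ there are $N>1/\epsilon$, a problem, and two orbits such that $\|x_1-x_1'\|<\epsilon$ and $\|x_N-x_N'\|\ge\varepsilon_0$.*

*(b) For power weights there is $c>0$, depending only on the parameters, such that for every sufficiently large $N$ there are a problem and two orbits with*
$$\|x_1\|,\|x_1'\|\le e^{-cN},\qquad \|x_n-x_n'\|\ge\varepsilon_0\quad(N/2\le n\le N).$$
*Moreover, $x_1,\dots,x_N$ has at least $cN^{1-s/2}$ $\varepsilon_0$-fluctuations.*

The construction has three parts. A weak skew coupling between two variables $t$ and $\tau$ keeps the two evaluation points of the Ishikawa step apart for a long time. A second skew coupling changes sign between these points, so the step amplifies a variable $v$ instead of damping it. Finally, $v$ is very short in the Hilbert norm, but it drives a variable $u$ to a size of order $\gamma L$. The first part uses the known second-order drift produced by a skew step followed by a projection; see, for example, [13, Example 5.2].

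*Proof.* **Step 1. A monotone mapping.** Let
$$E=\mathbb R\times\mathbb C\times\mathbb C\times(\mathbb C\times\mathbb R),\qquad x=(t,u,v,\xi),\qquad \xi=(\eta,\tau).$$
This space has real dimension $8$. We write $|\cdot|$ and a dot for the standard real norm and inner product. Put
$$D=\{|t|,|u|,|v|\le2,\ |\xi|\le6\},\qquad D_0=\{|t|,|u|,|v|\le1,\ \xi=0\},$$
$$b=\frac{\gamma L}{500},\qquad \theta=\theta(\xi)=\pi\min\{1,2|\xi|/\gamma\}.$$
Let $\Pi_r$ denote projection onto the ball of radius $r$ centered at $0$, and let $\Omega=6(I-\Pi_1)$. Define a Lipschitz mapping $G:D\to E$ by
$$
\begin{aligned}
G_t&=-\tau+\Omega t,\\
G_u&=\eta+\Omega u,\\
G_v&=-b\eta\cos\theta+\tfrac{\gamma b}{8}\,v\sin^2\theta+\Omega v,\\
G_\xi&=\xi+\tfrac L4\,\Pi_{\gamma/2}\xi+(bv\cos\theta-u,\ t-1).
\end{aligned}
$$

To prove that $G$ is monotone, it suffices to show that $G'(x)\dot x\cdot\dot x\ge0$ for almost every $x\in D$ and all $\dot x\in E$. The mappings $\Omega$ and $\Pi_{\gamma/2}$ are monotone, and for fixed $\theta$ the terms coupling different variables are skew. This settles the region $|\xi|>\gamma/2$, where $\theta$ is constant.

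In the region $0<|\xi|<\gamma/2$, put $X=|\dot v|\sin\theta$ and $Y=|\dot\xi|$. There $|\dot\theta|\le2\pi Y/\gamma$, $|\eta|\le\gamma/2$ and $|v|\le2$. Therefore
$$
\begin{aligned}
G'(x)\dot x\cdot\dot x&\ge\frac L4Y^2+\frac{\gamma b}8X^2+\dot\theta\sin\theta\Big(b\,\eta\cdot\dot v+\frac{\gamma b}4\cos\theta\;v\cdot\dot v-b\,v\cdot\dot\eta\Big)\\
&\ge\Big(\frac L4-\frac{4\pi b}\gamma\Big)Y^2+\frac{\gamma b}8X^2-2\pi bXY\\
&\ge\frac L5Y^2+\frac{\gamma b}8X^2-2\pi bXY .
\end{aligned}
$$
The last form is nonnegative, since $4\cdot\frac L5\cdot\frac{\gamma b}8=50b^2>4\pi^2b^2$.

**Step 2. The pseudo-contractive mapping.** For $0<h\le k\le1/6$, give $E$ the Euclidean norm
$$\|x\|^2=t^2+|u|^2+\frac hk|v|^2+h|\xi|^2 .$$
Let $\Sigma$ multiply the four blocks $t,u,v,\xi$ by $h,h,k,1$, respectively, and put
$$T=I-\Sigma G .$$
Since $\langle\Sigma x',x\rangle=h\,x'\cdot x$, Step 1 shows that $T$ is pseudo-contractive. It fixes $p=(1,0,0,0)$, and $\|p\|=1$.

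We check that $T(D)\subset D$. The last block of $Tx$ is
$$T_\xi=-\tfrac L4\Pi_{\gamma/2}\xi-(bv\cos\theta-u,\ t-1),$$
so $|T_\xi|\le\gamma L/8+2b+5\le6$. Each of the other three blocks has the form $a-j(\Omega a+g)$, with $|a|\le2$, $|g|\le6$ and $j\in\{h,k\}$. Its modulus is at most
$$|a|-6j\max\{|a|-1,0\}+6j\le2 .$$

Next we bound the Lipschitz constant. The operator norm of $T'(x)$ for $\|\cdot\|$ equals the standard operator norm of $I-\Sigma^{1/2}G'(x)\Sigma^{1/2}$. This matrix differs from the block diagonal matrix $\operatorname{diag}(I,\partial_\xi T_\xi)$ by at most $2\sqrt k\operatorname{Lip}(G)$ in norm. Also $|\partial_\xi T_\xi|\le L/4+4\pi b/\gamma\le L/2$. Thus
$$\operatorname{Lip}(T)\le\max\{1,L/2\}+2\sqrt k\operatorname{Lip}(G).$$
Because $L>1$, we can fix $k$, depending only on $L$ and $\gamma$, so that $T$ is $L$-Lipschitz for every $h\le k$. This is the only place where $L>1$ is used. Put
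$$\kappa=\beta\gamma kb^2\in(0,1),\qquad \delta=\beta\gamma h .$$
From now on $\kappa$ is fixed and $\delta$ is a small free parameter.

**Step 3. The model orbit.** Let $z=(t,u,v,0)\in D_0$ with $t\le1/2$. At $z$ we have $\theta=0$ and $G_t=G_u=G_v=0$. Hence $w=(1-\gamma)z+\gamma Tz$ has the same coordinates $t,u,v$ as $z$, and its last block is
$$\xi=\gamma\,(u-bv,\ 1-t).$$
As $|\xi|\ge\gamma/2$, we have $\theta=\pi$ at $w$. The first three blocks of $Sz$ are therefore exactly
$$t+\delta(1-t),\qquad u+\delta(bv-u),\qquad v+\kappa(v-u/b).\tag{3.3}$$

To make the orbit rotate, put
$$M=\Big\lceil\sqrt{\frac{500\sigma}{\lambda\delta}}\Big\rceil,\qquad \psi=\frac\pi{2M},\qquad \zeta=\exp\Big(i\psi-\frac\sigma\lambda\psi^2\Big),\qquad \rho=|\zeta|^2 .$$
Then $0<1-\rho\le\delta/100$. Let $B$ multiply $u$ and $v$ by $(1-\zeta)/\lambda$ and annihilate $t$ and $\xi$. As $\psi\to0$,
$$\operatorname{Re}(1-\zeta)=\Big(\frac\sigma\lambda+\frac12\Big)\psi^2+O(\psi^3),\qquad |1-\zeta|^2=\psi^2+O(\psi^3).$$
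So for small $\delta$ we have $\operatorname{Re}(1-\zeta)\ge(\sigma/\lambda)|1-\zeta|^2$, which means that $B$ is $\sigma$-ism. Also $Bp=0$, so Lemma 3 applies.

Start (2.7) at $x_1=(0,0,\nu,0)$, where $0<\nu\le1$. Note that $\|x_1\|\le\nu\sqrt{h/k}\le\nu$. The projection onto $D_0$ acts blockwise. By (3.3),
$$y_n=\big(t_n,\ bq_ne^{i(2n-1)\psi},\ v_ne^{i(2n-1)\psi},\ 0\big),$$
where $t_1=q_1=0$, $v_1=\sqrt\rho\,\nu$, and
$$
\begin{cases}
t_{n+1}=(1-\alpha_n)(1-\delta)t_n+\delta,\\
q_{n+1}=(1-\alpha_n)\rho\,\big((1-\delta)q_n+\delta v_n\big),\\
v_{n+1}=\min\big\{1,\ (1-\alpha_n)\rho\,(v_n+\kappa(v_n-q_n))\big\}.
\end{cases}\tag{3.4}
$$
This description is valid as long as $t_n\le1/2$ and $0\le q_n\le v_n$. The $u$-coordinate of $x_n$ is then
$$u(x_n)=\rho^{-1/2}\,b\,q_n\,e^{i\pi(n-1)/M}.\tag{3.5}$$
Replacing $\nu$ by $-\nu$ gives a second sequence $\{x_n'\}$ with $u(x_n')=-u(x_n)$.

**Step 4. Growth of $q_n$.** Fix $n_0$ such that $\alpha_n\le\kappa/100$ for $n\ge n_0$. Take $\delta\le\min\{\kappa,1/(4n_0)\}$, and suppose that
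$$t_n\le1/2\qquad(1\le n\le N).\tag{3.6}$$
All indices in this step are at most $N$. Write $r_n=q_n/v_n$.

If $0\le r_n\le1$, then (3.4) gives $0\le r_{n+1}\le r_n+\delta$, whichever term attains the minimum. It also gives $v_{n+1}\ge(1-\alpha_n)v_n/2$. Consequently $r_n\le1/4$ for $n\le n_0$, and
$$v_{n_0}\ge c_1\nu,\qquad c_1=2^{-n_0}\prod_{j<n_0}(1-\alpha_j).$$

For $n\ge n_0$ we claim that $r_n\le t_n+1/4$. This holds at $n_0$. If it holds at $n$, then $r_n\le3/4$. Since $(1-\alpha_n)\rho\ge1-\kappa/50$, we get
$$v_{n+1}\ge\min\{1,(1+\kappa/8)v_n\}\ge v_n .$$
It follows that
$$r_{n+1}\le\frac{q_{n+1}}{v_n}\le(1-\alpha_n)(1-\delta)r_n+\delta\le t_{n+1}+\frac14 .$$
The claim is proved. In particular, (3.4) describes the model orbit up to time $N$, and $v_n=1$ for
$$n\ge n_1:=n_0+\Big\lceil\frac{\log(1/(c_1\nu))}{\log(1+\kappa/8)}\Big\rceil .$$

For $n\ge n_1$, subtracting the first two lines of (3.4) gives
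$$
\begin{aligned}
t_{n+1}-q_{n+1}&\le(1-\alpha_n)(1-\delta)(t_n-q_n)+(1-\rho)+\delta\big(1-(1-\alpha_n)\rho\big)\\
&\le(1-\alpha_n)(1-\delta)(t_n-q_n)+0.03\,\delta .
\end{aligned}
$$
Since $t_{n_1}-q_{n_1}\le1/2$, induction yields
$$q_n\ge t_n-0.03-\frac12\prod_{j=n_1}^{n-1}(1-\alpha_j),\qquad n_1\le n\le N .\tag{3.7}$$

**Step 5. Proof of (a).** Take $\nu=1$, so that $n_1$ does not depend on $\delta$. Since $\alpha_n\to0$, the first recursion in (3.4), continued indefinitely, has $t_n\to1$. Let $N$ be the largest index for which (3.6) holds. Then $t_N\ge1/2-\delta$, and $N\to\infty$ as $\delta\to0$.

For small $\delta$, (3.7) and $\sum\alpha_n=\infty$ give $q_N\ge0.03$. By (3.5),
$$\|x_N-x_N'\|\ge0.06\,b=1.2\,\varepsilon_0,\qquad\text{while}\qquad\|x_1-x_1'\|=2\sqrt{h/k}\to0 .$$
Lemma 3, with $\mu$ small enough, transfers these bounds to a normalized problem in $E\times\mathbb R\cong\mathbb R^9$, with $\varepsilon_0$ in place of $1.2\,\varepsilon_0$.

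**Step 6. Proof of (b).** For large $N$ take
$$\delta=\alpha_N/2,\qquad \nu=(1+\kappa/8)^{-N/200}.$$
Then $n_1\le N/100$. Condition (3.6) follows by induction, since $t_{n+1}\le(1-\alpha_n)/2+\delta\le1/2$ for $n\le N$.

For $N/4\le j\le N$ we have $\alpha_j\le8\delta$, so $t_{j+1}\ge(1-9\delta)t_j+\delta$. Also $9\delta(N/4-1)\ge1$ for large $N$. Thus, for $N/2\le n\le N$,
$$t_n\ge\frac{1-e^{-1}}9>0.07,\qquad \prod_{j=n_1}^{n-1}(1-\alpha_j)\le\frac{n_1}n\le0.02 .$$
By (3.7), $q_n\ge0.03$ on this whole interval.

By (3.5), $u(x_n)$ and $u(x_{n+M})$ point in opposite directions. Hence
$$\|x_n-x_n'\|\ge1.2\,\varepsilon_0,\qquad \|x_{n+M}-x_n\|\ge1.2\,\varepsilon_0$$
whenever the indices lie in $[N/2,N]$. Since $M\le KN^{s/2}$, this gives at least $cN^{1-s/2}$ fluctuations. Lemma 3, with $\mu$ small enough, completes the proof. □

We can now state the sharp orders. Let $\Delta_N$ be the supremum of $\|x_N-x_N'\|$ over all normalized problems and all pairs of their orbits. Let $V_N(\varepsilon)$ be the largest number of $\varepsilon$-fluctuations of $x_1,\dots,x_N$ over all normalized problems and orbits.

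**Theorem 3.** *Assume (1.3).*

*(a) If $L=1$, then $\Delta_N\to0$. If $L>1$, then*
$$10^{-4}\gamma L\le\limsup_{N\to\infty}\Delta_N\le26\gamma L .$$

*(b) For $L>1$ and power weights, and for fixed $\varepsilon$ as $N\to\infty$,*
$$V_N(\varepsilon)=\Theta(N^{1-s/2})\quad\text{if }0<\varepsilon\le10^{-4}\gamma L,\qquad V_N(\varepsilon)=O(1)\quad\text{if }\varepsilon>26\gamma L .$$

*(c) Take power weights. If $L=1$, or if only problems with $A=0$ are admitted, then $\Delta_N\to0$ and $V_N(\varepsilon)=O(1)$ for every $\varepsilon>0$.*

*Proof.* By (2.1), two sequences of the form $x_{n+1}=QR_nx_n$, with $Q$ nonexpansive and starting points of norm at most one, satisfy
$$\|x_N-x_N'\|\le2\prod_{n<N}(1-\alpha_n)\to0 .\tag{3.8}$$
If $L=1$, then $S$ is nonexpansive, so (3.8) and Lemma 2 apply with $Q=S$.

For general $L$ they apply with $Q=\hat S$. Combined with Theorem 1(a), they give the upper bound in (a). They also give the second assertion of (b), because an $\varepsilon$-fluctuation of $\{x_n\}$ is an $(\varepsilon-26\gamma L)$-fluctuation of $\{\hat x_n\}$. Combined with Theorem 1(b), they give the case $A=0$ of (c). The lower bounds in (a) and (b) follow from Theorem 2.

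It remains to show that $V_N(\varepsilon)\le KN^{1-s/2}/\varepsilon$. Put $\tilde z_n=P_C(y_n-(1-\alpha_n)\lambda Ay_n)$, so that $\|z_n-\tilde z_n\|\le3\alpha_n$. Apply (2.2) to the steps $x_n\mapsto y_n$ and $y_n\mapsto\tilde z_n$, and apply (2.3) to $z_n\mapsto x_{n+1}$. Adding the results gives
$$\|x_{n+1}-x_n\|^2\le K\big(\|x_n-p\|^2-\|x_{n+1}-p\|^2\big)+K'\alpha_n,$$
where $K'$ also depends only on the parameters.

The sum of the left side over $2^j\le n<2^{j+1}$ is therefore at most $K2^{j(1-s)}$. By the Cauchy–Schwarz inequality, the orbit has length at most $K2^{j(1-s/2)}$ on that block. Its length up to time $N$ is thus at most $KN^{1-s/2}$, and each fluctuation uses length at least $\varepsilon$. □

**Remark 1.** The problem in Theorem 2 depends on $N$. This is unavoidable in the sense that, on any fixed problem, every orbit converges. The constant term of $A$ in Lemma 3 may be large, but none of the upper bounds depends on it. We have not optimized the constants $10^{-4}$ and $26$, and we do not determine the exact threshold between them.

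## 4. Numerical example

We evaluate the formulas of Section 3 for
$$L=2,\qquad \gamma=\frac1{50},\qquad \beta=\frac1{100},\qquad \lambda=\sigma=1,\qquad \alpha_n=\frac1{n+1}.$$
These values satisfy (1.3). Here $b=8\cdot10^{-5}$ and $\varepsilon_0=4\cdot10^{-6}$. Step 6 takes
$$\delta=\frac1{2N+2},\qquad M=\big\lceil\sqrt{1000(N+1)}\,\big\rceil .$$

The first recursion in (3.4) can be solved explicitly:
$$t_n=\frac\delta n\sum_{j=2}^nj(1-\delta)^{n-j}\ \longrightarrow\ 1-\frac2a\big(1-e^{-a/2}\big)\qquad\text{as }N\to\infty,\ n/N\to a\in(0,1].$$
The limit is approximately $0.115$ at $a=1/2$ and $0.213$ at $a=1$.

By (3.5) and (3.7), for large $N$ the $u$-coordinates of the two model orbits remain on opposite sides of the origin throughout $[N/2,N]$. Their moduli are at least $b(t_n-0.04)$, and they make about $\sqrt N/63$ half-turns. In particular, for the problem of Theorem 2(b), some step in this interval has length at least $\varepsilon_0/M$, which is of order $N^{-1/2}$.

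With the same step sizes and weights and any nonexpansive $T$, the distance between two orbits at time $N$ is at most $\|x_1-x_1'\|/N$. By Lemma 2, every step in $[N/2,N]$ then has length $O(1/N)$.

## References

[1] J. Avigad, J. Rute, Oscillation and the mean ergodic theorem for uniformly convex Banach spaces, *Ergodic Theory Dynam. Systems* **35**, 1009-1027 (2015).

[2] F. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.* **24**, 82-90 (1967).

[3] H. Cheval, U. Kohlenbach, L. Leuştean, On modified Halpern and Tikhonov-Mann iterations, arXiv:2203.11003 (2022).

[4] E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, arXiv:2110.04261 (2021).

[5] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* **73**, 957-961 (1967).

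[6] S. Ishikawa, Fixed points by a new iteration method, *Proc. Amer. Math. Soc.* **44**, 147-150 (1974).

[7] R. Jones, I. Ostrovskii, J. Rosenblatt, Square functions in ergodic theory, *Ergodic Theory Dynam. Systems* **16**, 267-305 (1996).

[8] D. Körnlein, Quantitative results for Bruck iterations of demicontinuous pseudocontractions, arXiv:1610.00515 (2016).

[9] L. Leuştean, V. Radu, A. Sipoş, Quantitative results on the Ishikawa iteration of Lipschitz pseudo-contractions, arXiv:1608.05969 (2016).

[10] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.* **15**, 405-418 (2021).

[11] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.* **15**, 229-251 (2004).

[12] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.* **27**, 640-660 (2017).

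[13] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454 (2026).

[14] S. Vansover-Hager, M. Schliserman, O. Schlisselberg, T. Koren, Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity, arXiv:2606.11431 (2026).

[15] Y. Yao, Y. Liou, P. Yang, Coupling extra-gradient methods with KM's methods for variational inequalities and fixed points, *Taiwan. J. Math.* **16**, 1329-1343 (2012).

[16] C. Zhang, J. Chen, Convergence analysis of variational inequality and fixed point problems for pseudo-contractive mapping with Lipschitz assumption, *Results Nonlinear Anal.* **2**, 102-112 (2019).
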